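# Proving the Safety of Subgame Re-Solving Using One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame re-solving lets a player rebuild part of a strategy during play. For finite two-player zero-sum games with perfect recall, Burch, Johanson and Bowling proved that this is safe: if none of the opponent's counterfactual best response values at the root of the subgame goes up, neither does exploitability. The earlier proofs known to us rest on backward induction, either directly or through the fact that a locally optimal response is a best response. We give a proof that uses neither. A telescoping sum, stopped when play enters the subgame, splits the change in the opponent's payoff into terms that are nonpositive by definition or by hypothesis. The same identity gives, with the original constants, their regret bound for CFR-D and their error bound for an approximately solved re-solving game with perfect recall.

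## Introduction

With perfect information, a player can improve a strategy in one part of a game without looking at the rest. With imperfect information this can backfire, because the opponent may change her earlier play to take advantage of the new strategy. Burch, Johanson and Bowling (2014) found a condition that prevents this in finite two-player zero-sum games with perfect recall: the new strategy should not raise the opponent's counterfactual best response value at any entrance to the subgame. Max-margin refinement (Moravčík et al. 2016), nested subgame solving (Brown and Sandholm 2017) and DeepStack (Moravčík et al. 2017) all build on this theorem.

The original proof compares two best responses by induction up the game tree. The shortest later argument we know separates the opponent's strategy into its parts outside and inside the subgame, and replaces the second part. Versions of it appear in Moravčík et al. (2017), Kubíček, Lisý and Sandholm (2026), and Li and Huang (2026). That argument needs to know that a strategy which is optimal at each information set is optimal in the whole game, and this is where the induction goes.

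In this paper we prove the theorem from the definitions, using one identity and a check of signs. The passage from local to global optimality is not needed, and comes out as a special case. The identity also proves the other two theorems of Burch et al., which they establish by separate arguments. We keep their theorem numbers.

The telescoping idea is not ours. It is the performance difference lemma of Kakade and Langford (2002). Tian, Gong and Jiang (2020) give a version for imperfect information games, and Bai et al. (2022) use such an argument to derive the regret decomposition of Zinkevich et al. (2008). Our contribution is to stop the sum at the subgame, beyond which both players may change strategy, and to measure each step with the values of the *old* counterfactual best response.

## Notation and Background

We consider a finite two-player zero-sum extensive-form game with perfect recall. A state $h$ is a sequence of actions, and $h\cdot a$ is its child after action $a$. A profile $\sigma=\langle\sigma_1,\sigma_2\rangle$ of behaviour strategies, together with the fixed chance probabilities, gives a probability $\sigma(h,a)$ to each action at each non-terminal state.

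Fix a player $p$. The probability of reaching $h$ factors as $\pi^\sigma(h)=\pi_p^\sigma(h)\,\pi_{-p}^\sigma(h)$, where the first factor collects the actions of $p$ and the second collects all other actions. The *record* $H_p(h)$ lists the information sets and actions of $p$ before $h$. Perfect recall says that the record is constant on each information set $I$ of $p$. Hence $\pi_p^\sigma$ is constant on $I$, and we write $\pi_p^\sigma(I)$.

Let $u^\sigma(h)$ be the expected payoff to $p$ when play starts at $h$ and follows $\sigma$, and let $u^\sigma$ be this payoff at the initial state. The *counterfactual values* and *regrets* of $p$ are

$$
v^\sigma(I)=\sum_{h\in I}\pi^\sigma_{-p}(h)\,u^\sigma(h),\qquad
r^\sigma(I,a)=\sum_{h\in I}\pi^\sigma_{-p}(h)\,\bigl[u^\sigma(h\cdot a)-u^\sigma(h)\bigr].
$$

We add the subscript $p$ when the player needs naming, and write $x^+=\max(x,0)$.

A *counterfactual best response* $\mathrm{CBR}(\sigma_1)$ is a strategy for player 2 that, against $\sigma_1$, uses only actions of highest counterfactual value. Equivalently,

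$$
r_2^{\langle\sigma_1,\mathrm{CBR}(\sigma_1)\rangle}(I,a)\le 0\quad\text{for all her information sets } I \text{ and actions } a. \tag{1}
$$

One is obtained by choosing actions in order of decreasing record length. Beyond existence, we assume nothing about it except (1). The *exploitability* of $\sigma_1$ is $\max_\tau u_2^{\langle\sigma_1,\tau\rangle}$ minus the value of the game to player 2.

## Decomposition into Subgames

Burch et al. define a subgame $S$ as a forest that is closed under descendants and under their augmented information sets. Its *root states* are the states of $S$ with no parent in $S$. We use two properties of their definition.

- The set $S$ is closed under descendants, and each information set lies wholly inside or wholly outside it.
- For each player $p$, the root states are partitioned into *root sets*, on each of which $H_p$ is constant. These are the information sets of $p$ at the root of the subgame, whether or not $p$ acts there.

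The empty set has these properties, and so does a union of disjoint subgames. The *trunk* consists of the non-terminal states outside $S$. We write $\mathcal T_p$ for the information sets of $p$ in the trunk and $\mathcal R_p$ for the root sets of $p$. Both $\pi_p^\sigma(I)$ and $v^\sigma(I)$ are defined for root sets as above.

**Lemma 1.** *If the opponent of $p$ plays the same way in the trunk under profiles $\sigma$ and $\rho$, then*

$$
u^\rho-u^\sigma=\sum_{I\in\mathcal T_p}\pi_p^\rho(I)\sum_a\rho(I,a)\,r^\sigma(I,a)
\;+\;\sum_{I\in\mathcal R_p}\pi_p^\rho(I)\,\bigl[v^\rho(I)-v^\sigma(I)\bigr]. \tag{2}
$$

**Proof.** Follow $\rho$ from the initial state until play first leaves the trunk, visiting states $h_0,\dots,h_m$. Then

$$
u^\rho(h_m)-u^\sigma(h_0)=\sum_{i<m}\bigl[u^\sigma(h_{i+1})-u^\sigma(h_i)\bigr]+\bigl[u^\rho(h_m)-u^\sigma(h_m)\bigr].
$$

Take expectations. The left side becomes $u^\rho-u^\sigma$. A trunk state $h$ contributes

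$$
\pi^\rho(h)\sum_a\rho(h,a)\bigl[u^\sigma(h\cdot a)-u^\sigma(h)\bigr],
$$

which is zero unless $p$ acts at $h$, since otherwise $\rho(h,\cdot)=\sigma(h,\cdot)$. The last bracket vanishes at terminal states, and a root state $h$ contributes $\pi^\rho(h)[u^\rho(h)-u^\sigma(h)]$. For $h\in I\in\mathcal T_p\cup\mathcal R_p$, every move before $h$ is made in the trunk, so $\pi^\rho_{-p}(h)=\pi^\sigma_{-p}(h)$ and $\pi^\rho(h)=\pi_p^\rho(I)\,\pi^\sigma_{-p}(h)$. Summing over each $I$ gives (2). $\square$

## Subgame Strategy Re-Solving

From now until the section on CFR-D, player 1 re-solves and $p=2$. Lemma 1 says that player 2 has two possible sources of gain: regrets in the trunk, and increased values at the root of the subgame.

Rock-paper-scissors, the example of Burch et al., shows the second source. Let player 2 choose in secret, and let player 1's reply be the subgame. Under uniform play, all her regrets and root values are $0$. If player 1 switches to rock, her root values for rock, paper and scissors become $0$, $1$ and $-1$. By (2), she gains the probability that she plays paper minus the probability that she plays scissors.

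If her old strategy was a counterfactual best response, the first source offers nothing. It is therefore enough to close the second.

**Theorem 1.** *Let $\sigma_1'$ agree with $\sigma_1$ outside a subgame $S$. If*

$$
v_2^{\langle\sigma_1',\mathrm{CBR}(\sigma_1')\rangle}(I)\le v_2^{\langle\sigma_1,\mathrm{CBR}(\sigma_1)\rangle}(I)\quad\text{for all } I\in\mathcal R_2,
$$

*then $u_2^{\langle\sigma_1',\mathrm{CBR}(\sigma_1')\rangle}\le u_2^{\langle\sigma_1,\mathrm{CBR}(\sigma_1)\rangle}$.*

**Proof.** In (2), take $\sigma=\langle\sigma_1,\mathrm{CBR}(\sigma_1)\rangle$ and $\rho=\langle\sigma_1',\mathrm{CBR}(\sigma_1')\rangle$. The first sum is nonpositive by (1), and the second is nonpositive by hypothesis. $\square$

The proof uses no property of $\mathrm{CBR}(\sigma_1')$, so any strategy $\tau$ can take its place. Write $b(I)=v_2^{\langle\sigma_1,\mathrm{CBR}(\sigma_1)\rangle}(I)$. Since $0\le\pi_2^\rho(I)\le1$, the same substitution shows that for every $\sigma_1'$ agreeing with $\sigma_1$ outside $S$,

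$$
u_2^{\langle\sigma_1',\tau\rangle}-u_2^{\langle\sigma_1,\mathrm{CBR}(\sigma_1)\rangle}\le\sum_{I\in\mathcal R_2}\Bigl(v_2^{\langle\sigma_1',\tau\rangle}(I)-b(I)\Bigr)^+. \tag{3}
$$

Bounds of this form go back to the analysis of DeepStack (Moravčík et al. 2017). With $S$ empty, (3) says that every counterfactual best response is a best response. So the conclusion of Theorem 1 is exactly that $\sigma_1'$ is no more exploitable than $\sigma_1$.

For comparison, the replacement argument mentioned in the introduction has three steps:

1. Build a third strategy for player 2, which follows $\mathrm{CBR}(\sigma_1')$ in the trunk and $\mathrm{CBR}(\sigma_1)$ in $S$.
2. Split the payoffs between trunk and subgame, to show that this strategy earns at least as much against $\sigma_1$ as $\mathrm{CBR}(\sigma_1')$ earns against $\sigma_1'$.
3. Prove by backward induction, or quote, that it earns no more against $\sigma_1$ than $\mathrm{CBR}(\sigma_1)$ does.

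If the third step is quoted, that argument is also short. The saving here is that one calculation, about the size of the second step, does the work of all three.

To find a suitable $\sigma_1'$, Burch et al. solve a *re-solving game* built from a profile $\sigma$. Chance picks a root state $h$ with probability $\pi^\sigma_{-2}(h)/k$, where $k$ is the normalising constant. (If $k=0$, the subgame is never reached and there is nothing to re-solve.) Player 2 sees the root set $I$ containing $h$, and either stops or enters. If she stops, she receives $k\,v_2^\sigma(I)/\sum_{j\in I}\pi^\sigma_{-2}(j)$. If she enters, the subgame is played from $h$ with payoffs multiplied by $k$.

Suppose she enters at $I$ with probability $f_I$ and then follows $\tau$, while player 1 uses the subgame part of $\sigma_1'$. Her expected payoff is

$$
\sum_{I\in\mathcal R_2}\Bigl[(1-f_I)\,v_2^\sigma(I)+f_I\,v_2^{\langle\sigma_1',\tau\rangle}(I)\Bigr]. \tag{4}
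$$

A root set that chance never picks has both values equal to zero. Theorem 3, in the appendix, combines (3) and (4) to bound the cost of solving this game approximately.

## Bounding the Regret of CFR-D

CFR-D divides the game into a trunk and disjoint subgames, whose union we call $S$. At iteration $t$, each trunk information set $I$ uses regret matching: action $a$ is played with probability proportional to $\bigl(\sum_{s<t}r^{\sigma^s}(I,a)\bigr)^+$, and arbitrarily if all these numbers are zero. The subgames are then solved approximately, which completes the profile $\sigma^t$. The regret of player $p$ after $T$ iterations is

$$
R_p^T=\max_\tau\sum_{t=1}^T\Bigl(u_p^{\langle\sigma^t_{-p},\tau\rangle}-u_p^{\sigma^t}\Bigr).
$$

Let $A$ bound the number of actions at an information set, and let $\Delta$ be the largest difference between two payoffs of a player. Regret matching guarantees, for every trunk information set and action,

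$$
\sum_{t=1}^T r^{\sigma^t}(I,a)\le\Delta\sqrt{AT}. \tag{5}
$$

This is the standard bound of Blackwell (1956) and Hart and Mas-Colell (2000), and the appendix recalls its proof. Burch et al. pass from (5) to $R_p^T$ using a lemma of Zinkevich et al. (2008) and a further induction. Lemma 1 replaces both.

**Theorem 2.** *Let $\mathcal I_{TR}$ be the information sets of the trunk, and let $N_S$ be the total number of root sets of the subgames. Suppose that $\epsilon_S\ge0$ and*

$$
v_p^{\langle\sigma^t_{-p},\tau\rangle}(I)-v_p^{\sigma^t}(I)\le\epsilon_S
$$

*for every iteration $t$, root set $I\in\mathcal R_p$ and strategy $\tau$ of $p$. Then*

$$
R_p^T\le\Delta\,|\mathcal I_{TR}|\sqrt{AT}+TN_S\,\epsilon_S .
$$

**Proof.** Fix $\tau$, apply (2) with $\sigma=\sigma^t$ and $\rho=\langle\sigma^t_{-p},\tau\rangle$, and sum over $t$. The weights $\pi_p^\rho(I)\in[0,1]$ and $\rho(I,a)=\tau(I,a)$ do not depend on $t$. Each trunk information set therefore contributes at most $\Delta\sqrt{AT}$ by (5), and each root set contributes at most $T\epsilon_S$ by hypothesis. $\square$

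Only the play of $\tau$ inside the subgame affects the hypothesis, so it is the same as that of Burch et al. Their $N_S$ must also be read as a total over all subgames, because errors add. If chance picks one of $m$ subgames, each a single decision played with counterfactual error $\epsilon_S$, the regret is $Tm\epsilon_S$.

## Conclusions

In a finite two-player zero-sum game with perfect recall, the effect of a change inside a subgame can be read from one identity. It has a term for each of a player's information sets in the trunk and a term for each of her root sets. Re-solving is safe under the condition of Burch et al. because all of these terms are nonpositive. CFR-D has low regret, given accurate subgame solutions, because their averages over time have small upper bounds.

## Appendix: Proofs

Nothing in this appendix is needed for Theorem 1. We first treat approximate re-solving, and then prove (5).

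Perfect recall in the re-solving game requires that each information set of player 2 in $S$ lie at or below a single root set. This holds for the root sets of Burch et al., which are whole information sets where player 2 acts and classes of equal record elsewhere. To see this, take two states in one of her information sets in $S$, with root states $h$ and $h'$. The two paths pass through the same sequence of her information sets and actions. The trunk part of this sequence is $H_2(h)=H_2(h')$, and we let $J$ be the next information set. If $J$ is a root set, it contains both $h$ and $h'$. Otherwise she acts at neither, and they lie in the same class.

**Theorem 3.** *Let $S$ be a subgame with $n\ge1$ root sets for player 2. Let $\sigma$ be a profile whose re-solving game has perfect recall, and suppose that*

$$
\max_\tau v_2^{\langle\sigma_1,\tau\rangle}(I)-v_2^\sigma(I)\le\epsilon_S\quad\text{for all } I\in\mathcal R_2 .
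$$

*Let $\sigma_1'$ agree with $\sigma_1$ outside $S$, and inside $S$ follow a strategy with exploitability at most $\epsilon_R$ in the re-solving game. Then*

$$
\max_\tau u_2^{\langle\sigma_1',\tau\rangle}\le\max_\tau u_2^{\langle\sigma_1,\tau\rangle}+(n-1)\epsilon_S+\epsilon_R .
$$

**Proof.** We first check that $v_2^{\langle\sigma_1,\tau\rangle}(I)\le b(I)$ for every $\tau$ and every root set $I$. Let $c=\sum_{h\in I}\pi^\sigma_{-2}(h)$. If $c=0$, both sides vanish. Otherwise, consider the game that starts at $h\in I$ with probability $\pi^\sigma_{-2}(h)/c$. Player 2's information sets in this game are whole information sets of the original game, and her regrets are the original ones divided by $c$. So $\mathrm{CBR}(\sigma_1)$ satisfies (1) there, and is a best response by (3) with an empty subgame. Her payoff from $\tau$ in this game is $v_2^{\langle\sigma_1,\tau\rangle}(I)/c$, which proves the claim.

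In particular, $v_2^\sigma(I)\le b(I)$. By (4), $\sigma_1$ holds player 2 to at most $\sum_I b(I)$ in the re-solving game. Hence $\sigma_1'$ holds her to at most $\sum_I b(I)+\epsilon_R$.

Now fix $\tau$, write $v'(I)=v_2^{\langle\sigma_1',\tau\rangle}(I)$, and let $P=\{I\in\mathcal R_2: v'(I)>b(I)\}$. If $P$ is empty, (3) finishes the proof. Otherwise, let player 2 enter exactly at the sets in $P$ and then follow $\tau$. By (4),

$$
\sum_{I\in P}v'(I)+\sum_{I\notin P}v_2^\sigma(I)\le\sum_I b(I)+\epsilon_R .
$$

At most $n-1$ root sets lie outside $P$, so

$$
\sum_{I\in P}\bigl[v'(I)-b(I)\bigr]\le\epsilon_R+\sum_{I\notin P}\bigl[b(I)-v_2^\sigma(I)\bigr]\le\epsilon_R+(n-1)\epsilon_S .
$$

The left side is the right side of (3), and the theorem follows. $\square$

If $\sigma_2=\mathrm{CBR}(\sigma_1)$, the first paragraph of the proof allows $\epsilon_S=0$. An exact solution of that re-solving game therefore never increases exploitability.

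**Proof of (5).** Let $r^t$ be the vector with entries $r^{\sigma^t}(I,a)$. The sum $\sum_{h\in I}\pi^{\sigma^t}_{-p}(h)$ is the probability of reaching $I$ when $p$ plays the actions in its record, so it is at most $1$. Hence $\|r^t\|^2\le A\Delta^2$ in the Euclidean norm.

Let $Q^t=(r^1+\dots+r^t)^+$ entrywise, with $Q^0=0$. The vector $Q^{t-1}$ is a multiple of $\sigma^t(I,\cdot)$, which is orthogonal to $r^t$. Since $\bigl((x+y)^+\bigr)^2\le(x^++y)^2$ for all real $x$ and $y$,

$$
\|Q^t\|^2\le\|Q^{t-1}+r^t\|^2\le\|Q^{t-1}\|^2+A\Delta^2 .
$$

Summing over $t$ gives $\|Q^T\|\le\Delta\sqrt{AT}$, which implies (5). $\square$
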